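\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\add}{\alpha^{\star}_{\rm add}}
\newcommand{\rep}{\alpha^{\star}_{\rm rep}}
\newcommand{\fix}{\alpha^{\star}_{\rm fix}}
\newcommand{\tipw}{\widehat\theta_{\rm ipw}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{The breakdown point of kernel inverse probability weighting, sphere packings and kissing numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
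\maketitle

\begin{abstract}
When responses are missing at random, a marginal location parameter can be estimated by applying a functional with 50\% breakdown point to the complete cases, weighted by the inverse of a kernel propensity estimate. We ask how much of that 50\% survives when the weights are computed from the contaminated sample. For $k$ continuous covariates, a nonnegative compactly supported kernel and a deterministic bandwidth, the answer is governed by two geometric constants of the kernel. We bound the asymptotic addition and replacement breakdown points, and find them exactly when the propensity exceeds an explicit threshold. For the uniform kernel on a ball, the constants are the strict kissing number and $2^k$ times the optimal sphere packing density. If the contamination cannot move the covariates, we obtain exact values without the threshold for this kernel, for products of a concave kernel and for continuous positive definite kernels. In that setting, a continuous kernel causes no geometric loss if and only if it is positive definite. We also show that augmented weighting can suffer a similar loss, whereas kernel imputation has breakdown points bounded below independently of the dimension.
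\end{abstract}

\section{Introduction}

Consider a response $y\in\real$ and a vector of covariates $\bx$ related through a regression model $y=\mu(\bx)+\epsilon$. The target is a location parameter $\theta=T(Q_y)$ of the marginal distribution $Q_y$ of the response, such as the median or an $M$--location. Bianco \textsl{et al.} (2020) study the situation in which $y$ and some covariates are missing together, while a subvector $\bz\in\real^k$ of $\bx$ is always recorded. If $\delta$ indicates a complete case, the missing at random assumption reads
\[
\prob(\delta=1\mid y,\bx)=\prob(\delta=1\mid\bz)=p(\bz)\,.
\]
Their inverse probability weighted (\textsc{ipw}) estimator applies $T$ to the observed responses with weights $1/\widehat p(\bz_i)$; see also Bianco \textsl{et al.} (2010). A kernel smoother is an attractive choice for $\widehat p$. It requires no model for $\mu$ or $p$ and, under the conditions of that paper, it gives an asymptotic variance no larger than the true propensity does.

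Bianco \textsl{et al.} (2020) use functionals with 50\% breakdown point, and they examine robustness by simulating outliers in the responses. Such outliers leave the weights unchanged. However, the weights are also functions of the data, so it is natural to ask for the breakdown point of the whole procedure.

A small example shows that the answer involves geometry. Take $k=1$ and the uniform kernel with bandwidth $b$. Far from the rest of the data, place $m$ incomplete cases at a point $z_0$, and one complete case at each of $z_0-b$ and $z_0+b$. Each complete case has all the incomplete ones in its window, but not the other complete case. Hence both receive weight $m+1$, and every incomplete case is counted twice. With a spherical window, an incomplete case can be counted five times in the plane and twelve times in space.

The goal of this paper is to quantify this effect. We attach two constants to the kernel. The first, $\Lambda$, is the largest number of times that one case can be counted. The second, $\Gamma$, is the largest average number of times that the cases of a whole region can be counted. Suppose for simplicity that the propensity is a constant $p$. Under the assumptions of Section \ref{sec:main}, the asymptotic breakdown point of the kernel \textsc{ipw} estimator is
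\[
\frac1{1+\Lambda}\,,\qquad \frac{p}{1+p\,\Lambda+(1-p)\,\Gamma}\qquad\mbox{or}\qquad\frac{p}{1+\Gamma}\,,
\]
according to whether cases are added, replaced, or replaced without moving their covariates. The first formula is proved for $p\ge2/(1+\Lambda)$, and the second for $p\ge(1+\Gamma)/(\Lambda+\Gamma)$. The third is proved for all $p>0$ and a class of kernels that contains the uniform and the univariate Epanechnikov ones. Without these restrictions, the three formulas remain upper bounds. Our theorems also cover nonconstant propensities. For the uniform kernel on a ball, $\Lambda$ is the strict kissing number and $2^{-k}\Gamma$ is the optimal sphere packing density. Evaluating the third breakdown point is then equivalent to finding that density.

The closest statistical work concerns estimators built on a regression model. Sued and Yohai (2013) give a lower bound for the breakdown point of their convolution estimator, which is at best $1-\sqrt{1/2}$, and they point to large weights as the obstacle to robust propensity methods. Statti \textsl{et al.} (2018) develop a high breakdown point estimator that also combines residuals and predicted values. Robust doubly protected estimators are proposed by Cantoni and de Luna (2020) and by Molina \textsl{et al.} (2017), who leave open the problem of outliers in the missingness indicator. More recently, \v{C}\'{\i}\v{z}ek and \v{C}\'{\i}\v{z}kov\'a (2026) study breakdown in treatment effect estimation with high--dimensional controls, and Kim (2026) studies appended records for capped weights and finite--dimensional nuisance models. Ke and Avella Medina (2026) list the breakdown analysis of \textsc{ipw} and augmented \textsc{ipw} estimators as a direction for further work. To our knowledge, the breakdown point of the kernel \textsc{ipw} estimator has not been determined before.

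The two constants have a history in other subjects. The finiteness of $\Lambda$ is the covering bound behind the universal consistency of kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). Aldaz (2019) found its value for uniform kernels, as the largest $L^1$ norm of an averaging operator. The capacity that defines $\Gamma$ is the maximum diversity of Leinster and Meckes (2016). Our main new tool is an exchange inequality, Lemma A.2. It shows that partially emptying a region of its complete cases is no more profitable, per case altered, than emptying it and then packing it optimally.

The paper is organized as follows. Section \ref{sec:notation} defines the estimator and the contamination schemes. Section \ref{sec:main} contains the main results. Section \ref{sec:aipw} deals with the double protected estimator, Section \ref{sec:values} gives numerical values and Section \ref{sec:final} collects some final remarks. The proofs are in the Appendix.

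\section{Notation and preliminaries}\label{sec:notation}

The \textsl{clean sample} consists of $n$ independent cases $(\bz_i,\delta_i,\delta_iy_i)$ distributed as $(\bz,\delta,\delta y)$. The partially observed covariates and the regression model play no role in what follows. Given a kernel $K$ and a bandwidth $b=b_n$, put
\[
\widehat p(\bz)=\frac{\sum_i\delta_iK\{(\bz_i-\bz)/b\}}{\sum_iK\{(\bz_i-\bz)/b\}}\,,\qquad
\widehat Q_{\rm ipw}=\frac{\sum_jw_j\Delta_{y_j}}{\sum_jw_j}\,,\qquad \tipw=T(\widehat Q_{\rm ipw})\,.
\]
Here $\Delta_a$ is the point mass at $a$, and $w_j=1/\widehat p(\bz_j)$ for complete cases and $w_j=0$ otherwise. We set $\tipw=\infty$ if there is no complete case.

We consider three contamination schemes.
\begin{itemize}
\item \textsl{Addition.} The sample is enlarged with $m$ arbitrary cases. The level is $m/(n+m)$.
\item \textsl{Replacement.} Any $m$ cases are replaced by arbitrary ones. The level is $m/n$.
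\item \textsl{Fixed design.} As in replacement, but each new case keeps the value of $\bz$ of the case it replaces.
\end{itemize}
The first two are those of Donoho and Huber (1983). The third describes the situation in which the always observed covariates can be trusted. In all three, the missingness indicators of the new cases are arbitrary.

The \textsl{asymptotic breakdown point} is the supremum of the levels $\alpha$ with the following property: there is a constant $c<\infty$ such that, with probability tending to one, the estimator lies in $[-c,c]$ for all contaminations of level at most $\alpha$. It is denoted $\add$, $\rep$ or $\fix$, according to the scheme.

\section{The breakdown point of the inverse probability weighted estimator}\label{sec:main}

We will use the following assumptions.
\begin{itemize}
\item[\textbf{A1}] There is an open set $\mathcal S\subset\real^k$ with $\prob(\bz\in\mathcal S)=1$ on which $\bz$ has a continuous positive density $f$ and $p$ is continuous. Moreover, $i_p=\inf_{\mathcal S}p>0$.
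\item[\textbf{A2}] $K$ is nonnegative, even, bounded, upper semicontinuous and Riemann integrable. It vanishes outside $[-1,1]^k$, it is bounded away from zero near the origin, and $\int K=1$.
\item[\textbf{A3}] The bandwidth is deterministic, $b\to0$ and $nb^k/\log n\to\infty$.
\item[\textbf{A4}] $T$ is translation equivariant and, for all $y_0>0$ and $\gamma>0$, it is bounded on the set of distributions $Q$ with $Q([-y_0,y_0])\ge1/2+\gamma$.
\end{itemize}
In the terminology of Sued and Yohai (2013), \textbf{A4} says that $T$ has uniform asymptotic breakdown point $1/2$. They verify it for the median and for $MM$--location functionals based on a 50\% $S$--scale, which include the bisquare functional of Bianco \textsl{et al.} (2020).

\subsection{Two constants of the kernel}

For a bounded set $A\subset\real^k$, define
\begin{equation}\label{constants}
\capa(A)=\sup_{\bu_1,\dots,\bu_q\in A}\ \sum_{j=1}^q\frac1{\sum_{l=1}^qK(\bu_j-\bu_l)}\,,\qquad
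\Lambda=\sup_{\bu_1,\dots,\bu_q\in\real^k}\ \sum_{j=1}^q\frac{K(\bu_j)}{\sum_{l=1}^qK(\bu_j-\bu_l)}\,.
\end{equation}
The suprema run over all finite families, with repetitions allowed. Let
\[
\Gamma=\lim_{L\to\infty}L^{-k}\capa([0,L]^k)\,.
\]
Denote by $\mathcal D_k$ the largest density of a packing of equal balls in $\real^k$. Denote by $\kappa_k$ the strict kissing number, that is, the largest number of points in the closed unit ball with mutual distances greater than one. It is known that $\kappa_1=2$, $\kappa_2=5$, $\kappa_3=12$ and that $\kappa_k\ge(2/\sqrt3)^k$ for large $k$; see Aldaz (2019, Section 3). We call a continuous kernel \textsl{positive definite} if its Fourier transform is nonnegative.

\head{Proposition 3.1.} \textsl{Under \textbf{A2}, the limit defining $\Gamma$ exists and the following assertions hold.
\begin{itemize}
\item[a)] $1\le\Gamma\le\Lambda<\infty$ and $\Lambda>1$.
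\item[b)] If $K$ is continuous, then $\Gamma=1$ if and only if $K$ is positive definite.
\item[c)] If $K$ is uniform on the closed unit ball, then $\Gamma=2^k\mathcal D_k$ and $\Lambda=\kappa_k$.
\item[d)] Let $K(\bu)=\prod_{l=1}^kK_1(u_l)$, where $K_1$ satisfies \textbf{A2}. Then $\Lambda(K)\ge\Lambda(K_1)^k$. If $K_1$ is concave on $[-1,1]$, then $\Gamma(K)=K_1(0)^{-k}$.
\end{itemize}}
The identity $\Lambda=\kappa_k$ is due to Aldaz (2019).

\subsection{Addition and replacement contamination}

Let $p_u$, $0<u<1$, be the quantile function of the random variable $p(\bz)$. For $t\ge1$, define
\begin{equation}\label{beta}
\beta(t)=\int_0^ap_u\,du\,,\qquad\mbox{where $a$ solves}\qquad\int_0^a\left\{1+t\,p_u+\Gamma(1-p_u)\right\}du=1\,.
\end{equation}
For a constant propensity, $\beta(t)=p/\{1+tp+\Gamma(1-p)\}$.

\head{Theorem 3.1.} \textsl{Assume \textbf{A1} to \textbf{A4}, and let $\Lambda_*=\max\{\Lambda,\,1+(1+\Gamma)(1-i_p)/i_p\}$. The breakdown points of $\tipw$ satisfy
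\[
\min\left\{\frac1{1+\Lambda},\frac{i_p}2\right\}\le\add\le\frac1{1+\Lambda}\qquad\mbox{and}\qquad\beta(\Lambda_*)\le\rep\le\beta(\Lambda)\,.
\]
In particular,
\begin{itemize}
\item[a)] $\add=1/(1+\Lambda)$ if $i_p\ge2/(1+\Lambda)$;
\item[b)] $\rep=\beta(\Lambda)$ if $i_p\ge(1+\Gamma)/(\Lambda+\Gamma)$.
\end{itemize}}

\head{Remark 3.1.} Since $\beta(\Lambda)\le1/(1+\Lambda)<1/2$, no kernel satisfying \textbf{A2} retains the 50\% breakdown point of $T$, even when the clean sample has no missing values. For the uniform kernel on a ball, and for products of any fixed univariate kernel, both breakdown points decrease exponentially with $k$. For the former, with $k=1,2,3$, the thresholds in a) are $2/3$, $1/3$ and $2/13$, and those in b) are $3/4$ and approximately $0.536$ and $0.386$.

\medskip
The asymptotic normality theorem of Bianco \textsl{et al.} (2020) requires a kernel of order $r$ with $nb^{2r}\to0$ and $nb^{2k}\to\infty$. This forces $r>k$, so for $k\ge2$ the kernel must take negative values. Such kernels violate \textbf{A2}, and they can behave much worse.

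\head{Proposition 3.2.} \textsl{Assume \textbf{A4}. Let $K$ be even, continuous and compactly supported, with $K(0)>0>\min K$, and put $q=\max\{2,\lceil K(0)/|\min K|\rceil\}$. At any sample whose weights are finite and nonnegative, $q+2$ added cases suffice to take $\tipw$ beyond any bound.}

\subsection{Contamination with a fixed design}

If the covariates cannot be moved, incomplete cases can no longer be piled up at one point, and $\Lambda$ drops out of the result.

\head{Theorem 3.2.} \textsl{Under \textbf{A1} to \textbf{A4}, the estimator $\tipw$ satisfies
\[
\frac12\,\beta(\Gamma)\le\fix\le\beta(\Gamma)=\int_0^{1/(1+\Gamma)}p_u\,du\,.
\]
Moreover, $\fix=\beta(\Gamma)$ in each of the following situations:
\begin{itemize}
\item[i)] $K$ is uniform on the closed unit ball;
\item[ii)] $K\ge K_0/\Gamma$ for some continuous positive definite kernel $K_0$ satisfying \textbf{A2}.
\end{itemize}}

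\head{Corollary 3.1.} \textsl{Assume \textbf{A1} to \textbf{A4}.
\begin{itemize}
\item[a)] For the uniform kernel on the ball, $\fix=\int_0^ap_u\,du$ with $a=1/(1+2^k\mathcal D_k)$.
\item[b)] For the product of a kernel $K_1$ that is concave on $[-1,1]$, the same holds with $a=1/\{1+K_1(0)^{-k}\}$. For the univariate Epanechnikov kernel, $a=3/7$.
\item[c)] For continuous $K$, we have $\fix\le\int_0^{1/2}p_u\,du$, with equality if and only if $K$ is positive definite.
\end{itemize}}

\head{Remark 3.2.} The value $\int_0^{1/2}p_u\,du$ is the cost of corrupting every observed response in the half of the population that is least likely to respond. A smaller breakdown point is a loss due to the geometry of the kernel, and part c) identifies the continuous kernels that avoid it.

\head{Remark 3.3.} The contaminations that give the upper bounds in both theorems keep all covariates in $\mathcal S$, and they contain only $o(n)$ outlying responses. All their other cases are incomplete. The proofs also show that, when the lower and upper bounds agree, the finite--sample breakdown point of Donoho and Huber (1983) converges in probability to the common value.

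\section{The double protected estimator}\label{sec:aipw}

Given a working propensity $\widehat\pi$, the augmented estimator of Bianco \textsl{et al.} (2020) is based on the signed measure
\[
\widehat Q_{\rm aipw}=\frac1n\sum_{i=1}^n\left[\frac{\delta_i}{\widehat\pi(\bz_i)}\Delta_{y_i}+\left(1-\frac{\delta_i}{\widehat\pi(\bz_i)}\right)\widehat Q(\cdot|\bz_i)\right],\qquad
\widehat Q(\cdot|\bz)=\frac{\sum_j\delta_jK\{(\bz_j-\bz)/b\}\Delta_{y_j}}{\sum_j\delta_jK\{(\bz_j-\bz)/b\}}\,.
\]
We read $\delta_i/\widehat\pi(\bz_i)$ as zero when $\delta_i=0$, and we take $\widehat Q(\cdot|\bz)=\Delta_0$ when its denominator vanishes. The choice $\widehat\pi\equiv1$ gives the kernel imputation estimator of Cheng and Chu (1996).

\head{Proposition 4.1.} \textsl{Assume \textbf{A1} to \textbf{A3}.
\begin{itemize}
\item[a)] Let $\widehat\pi=\widehat p$, and let both smoothers use the uniform kernel on the ball with the same bandwidth. Then the median $\inf\{t:\widehat Q_{\rm aipw}((-\infty,t])\ge1/2\}$ has $\add\le2/(4+\kappa_k)$.
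\item[b)] Let $\widehat\pi\equiv1$ and assume \textbf{A4}. For every kernel and dimension, $T(\widehat Q_{\rm aipw})$ satisfies
\[
\add\ge\frac{i_p}2\,,\qquad\rep\ge\frac{i_p}{4-2i_p}\,,\qquad\fix\ge\int_0^{1/2}p_u\,du\,.
\]
\end{itemize}}

Thus augmentation need not remove the exponential decay, but the decay is not intrinsic to kernel smoothing. Imputation shares exactly one unit of mass among the neighbours of each incomplete case, so no case is counted twice.

\section{Numerical values}\label{sec:values}

Table \ref{tab} evaluates the formulas when a quarter of the responses are missing completely at random. It uses the classical value $\mathcal D_2=\pi/\sqrt{12}$, together with $\mathcal D_3=\pi/\sqrt{18}$ (Hales, 2005) and $\mathcal D_8=\pi^4/384$ (Viazovska, 2017). For the Epanechnikov kernel, the points $\pm1/2$ give $\Lambda\ge3/2$. With the true constant propensity, the estimator is $T$ applied to the complete cases, which gives the first row.

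\begin{table}[ht]
\caption{\label{tab}Asymptotic breakdown points of $\tipw$ when $p\equiv3/4$.}
\begin{center}
\begin{tabular}{lccccc}
\hline
Weights & $\Gamma$ & $\Lambda$ & $\add$ & $\rep$ & $\fix$\\
\hline
True propensity & & & 0.429 & 0.375 & 0.375\\
Epanechnikov, $k=1$ & $4/3$ & $\ge3/2$ & $\le0.400$ & $\le0.306$ & 0.321\\
Uniform, $k=1$ & $2$ & $2$ & 0.333 & 0.250 & 0.250\\
Uniform, $k=2$ & $2\pi/\sqrt3$ & $5$ & 0.167 & 0.133 & 0.162\\
Uniform, $k=3$ & $4\sqrt2\,\pi/3$ & $12$ & 0.077 & 0.065 & 0.108\\
Uniform, $k=8$ & $2\pi^4/3$ & $\ge65$ & $\le0.016$ & $\le0.012$ & 0.011\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Final Remarks}\label{sec:final}

Estimating the propensity with a kernel can improve efficiency, but it has a cost in global robustness that outliers in the responses alone do not reveal. If the always observed covariates can be trusted, a positive definite kernel such as the product triangular one avoids the geometric loss. If they cannot, kernel imputation gives guarantees that do not depend on the dimension. Truncating $\widehat p$ from below also bounds the weights, although consistency then requires a valid lower bound for $p$.

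Three questions are not settled here. The first is the exact value of $\add$ and $\rep$ below the thresholds of Theorem 3.1. The second is whether $\fix=\beta(\Gamma)$ for every kernel satisfying \textbf{A2}. The third is the effect of choosing the bandwidth from the contaminated data.

\section*{References}
{\small
\begin{description}
\item Aldaz, J. M. (2019). A characterization of the uniform strong type $(1,1)$ bounds for averaging operators. arXiv:1902.11080.
\item Alon, N. and Spencer, J. (2008). \textsl{The Probabilistic Method}, 3rd edition. Wiley.
\item Betke, U.; Henk, M. and Wills, J. M. (1994). Finite and infinite packings. \textsl{Journal f\"ur die reine und angewandte Mathematik}, \textbf{453}, 165--191.
\item Bianco, A.; Boente, G.; Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2010). Estimation of the marginal location under a partially linear model with missing responses. \textsl{Computational Statistics and Data Analysis}, \textbf{54}, 546--564.
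\item Bianco, A.; Boente, G.; Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. \textsl{Journal of Nonparametric Statistics}, \textbf{32}, 915--939. arXiv:2005.03511.
\item Cantoni, E. and de Luna, X. (2020). Semiparametric inference with missing data: Robustness to outliers and model misspecification. \textsl{Econometrics and Statistics}, \textbf{16}, 108--120.
\item Cheng, P. E. and Chu, C. K. (1996). Kernel estimation of distribution functions and quantiles with missing data. \textsl{Statistica Sinica}, \textbf{6}, 63--78.
\item \v{C}\'{\i}\v{z}ek, P. and \v{C}\'{\i}\v{z}kov\'a, V. (2026). Robust treatment estimation with high--dimensional controls. arXiv:2612.02095.
\item Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. \textsl{Annals of Mathematics}, \textbf{157}, 689--714.
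\item Devroye, L. and Wagner, T. J. (1980). Distribution--free consistency results in nonparametric discrimination and regression function estimation. \textsl{Annals of Statistics}, \textbf{8}, 231--239.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \textsl{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Hales, T. C. (2005). A proof of the Kepler conjecture. \textsl{Annals of Mathematics}, \textbf{162}, 1065--1185.
\item Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. arXiv:2605.04317.
\item Kim, K. (2026). Data--poisoning audits for causal effect estimation. arXiv:2607.19692.
\item Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. \textsl{Entropy}, \textbf{18}, 88.
\item Molina, J.; Sued, M.; Valdora, M. and Yohai, V. (2017). Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.
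\item Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \textsl{Canadian Journal of Mathematics}, \textbf{17}, 533--540.
\item Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. \textsl{Annals of Statistics}, \textbf{8}, 240--246.
\item Statti, F.; Sued, M. and Yohai, V. (2018). High breakdown point robust estimators with missing data. \textsl{Communications in Statistics -- Theory and Methods}, \textbf{47}, 5145--5162.
\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132. arXiv:1004.5418.
\item Viazovska, M. (2017). The sphere packing problem in dimension 8. \textsl{Annals of Mathematics}, \textbf{185}, 991--1015.
\end{description}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
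\section{Appendix}

\subsection{Capacity and the exchange inequality}

Unless otherwise stated, measures are nonnegative and finitely supported. Write $|\zeta|$ for the total mass of $\zeta$, and put
\[
\En(\zeta)=\iint K(\bu-\bu')\,d\zeta(\bu)\,d\zeta(\bu')\,,\qquad\Phi(\zeta)=2|\zeta|-\En(\zeta)\,.
\]

Capacity is translation invariant and monotone. It is also subadditive, because dropping points from a family lowers the remaining denominators. If $K\ge c>0$ on $A-A$, then $\capa(A)\le1/c$, so bounded sets have finite capacity. Covering a large cube by translates of $I_L=[0,L]^k$ shows that $\Gamma$ exists and equals $\inf_LL^{-k}\capa(I_L)$.

Part b) of the next lemma is a case of Theorem 6.1 of Leinster and Meckes (2016); for kernels with two values it goes back to Motzkin and Straus (1965). We include a short proof.

\head{Lemma A.1.} \textsl{a) $\En(\varphi\nu)\le\int\varphi^2\,(K*\nu)\,d\nu$ for every measure $\nu$ and function $\varphi\ge0$. b) $\capa(A)$ is the supremum of $\Phi(\zeta)$ over the measures $\zeta$ on $A$.}

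\pf{Proof.} Part a) follows from $2\varphi(\bu)\varphi(\bu')\le\varphi^2(\bu)+\varphi^2(\bu')$ and the symmetry of $K$. For b), let $\nu$ be the counting measure of a family in $A$ and let $\sigma=\nu/(K*\nu)$. The first sum in (\ref{constants}) equals $|\sigma|$, and a) gives $\Phi(\sigma)\ge|\sigma|$. Conversely, the inequality $1/h\ge2t-t^2h$ gives $|\sigma|\ge\Phi(t\nu)$ for all $t>0$. Every measure with rational masses has the form $t\nu$, and $\Phi$ is continuous in the masses. \hfill$\square$

\medskip
For the uniform kernel we use the random ordering proof of the Caro--Wei bound (Alon and Spencer, 2008). Given a finite family, let $d_j$ be the number of its members within Euclidean distance one of $\bu_j$, including $\bu_j$ itself. Order the family uniformly at random, and keep each member that precedes all the others within distance one of it. The set $X$ of kept members satisfies
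\begin{equation}\label{CW}
\mbox{all mutual distances in $X$ exceed one,}\qquad\prob(j\in X)=1/d_j\,.
\end{equation}

\pf{Proof of Proposition 3.1.} a) We have $\Lambda\le\|K\|_\infty\capa([-1,1]^k)<\infty$. For a family in $I_L$ with denominators $h_j$,
\[
\sum_j\frac1{h_j}=\int\sum_j\frac{K(\bu_j-\bu)}{h_j}\,d\bu\le\Lambda(L+2)^k\,,
\]
so $\Gamma\le\Lambda$. The family $\rho\mathbb Z^k\cap I_L$ has at least $(L/\rho)^k$ points, and its denominators are at most $\rho^{-k}\{1+o(1)\}$ as $\rho\to0$. Hence $\Gamma\ge1$.

To see that $\Lambda>1$, distinguish three cases. If $K(\bu)>K(0)$ for some $\bu$, use the single point $\bu$. If $s=K(\bu)/K(0)\in(0,1)$ for some $\bu$, the family $(0,0,\bu)$ gives $2/(2+s)+s/(1+2s)>1$. Otherwise $K$ takes only the values $0$ and $K(0)$. Then some $\bu$ has $K(\bu)>0=K(2\bu)$, and the family $(\bu,-\bu)$ gives $2$.

b) Let $K$ be positive definite, so that $\En\ge0$ on all finite signed measures. Let $\ell$ be Lebesgue measure on $[-1,L+1]^k$. Then $K*\ell\le1$, with equality on $I_L$. For $\zeta$ on $I_L$, the inequality $\En(\zeta-\ell)\ge0$ therefore gives $\Phi(\zeta)\le\En(\ell)\le(L+2)^k$. Hence $\Gamma=1$.

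Conversely, suppose that $c=\int K(\bu)\cos(\omega\cdot\bu)\,d\bu<0$ for some $\omega$. Let $\zeta$ have density $1+\cos(\omega\cdot\bu)$ on $I_L$. Then $(K*\zeta)(\bu)\le1+c\cos(\omega\cdot\bu)$, so $\Phi(\zeta)\ge L^k\{1-c/2+o(1)\}$. As $K$ is continuous, we may approximate $\zeta$ weakly by finitely supported measures. Thus $\Gamma\ge1-c/2>1$.

c) Let $v$ be the volume of the unit ball. The denominators in (\ref{constants}) are $d_j/v$. By (\ref{CW}), $\capa(A)/v$ is at most the largest number of points in $A$ with mutual distances greater than one, and such a set attains this value. The same argument gives $\Lambda=\kappa_k$. These points are the centres of disjoint balls of volume $v2^{-k}$, so $\Gamma=2^k\mathcal D_k$.

d) Cartesian products of families give the bound for $\Lambda$. Concavity gives $K\ge K(0)K_0$, where $K_0(\bu)=\prod_l(1-|u_l|)_+$ is positive definite. By b), $\Gamma(K)\le1/K(0)$. The lattices $(1+\tau)\mathbb Z^k$, with $\tau\downarrow0$, give the reverse inequality. \hfill$\square$

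\medskip
In the next lemma, $e$ represents the local proportion of complete cases that have been removed. The proof inserts a given configuration into an almost optimal one and averages over translations. This device is used for hard spheres by Betke \textsl{et al.} (1994).

\head{Lemma A.2.} \textsl{Let $e:\real^k\to[0,1]$ be integrable and let $g=K*(1-e)$.
\begin{itemize}
\item[a)] Every measure $\sigma$ satisfies $\Phi(\sigma)\le\Gamma\left(\int e+2\int g\,d\sigma\right)$.
\item[b)] Let $\nu$ be a measure and let $\eta\ge0$. Suppose that, on the support of $\nu$, we have $h\ge K*\nu+g_0$, where $g_0\ge0$ and $g\le g_0+\eta$. Then $(1-2\Gamma\eta)\int h^{-1}d\nu\le\Gamma\left(\int e+|\nu|\right)$.
\end{itemize}}

\pf{Proof.} a) Fix $\tau>0$. Choose a finite subset of $I_L$ on which the maximum of $\Phi$ exceeds $\capa(I_L)-\tau$, and let $\xi$ be a maximizer. It exists because $K\ge0$ and $K(0)>0$. The first order conditions give $K*\xi=1$ on the support of $\xi$, so $|\xi|=\Phi(\xi)\le\capa(I_L)$.

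Let $\sigma_\bt$ and $e_\bt$ be the translates of $\sigma$ and $e$ by $\bt$. We have $\En\{(1-e_\bt)\xi\}\le\int(1-e_\bt)\,d\xi$, and so $\Phi\{(1-e_\bt)\xi\}\ge\Phi(\xi)-\int e_\bt\,d\xi$. If $\sigma_\bt$ is supported in $I_L$, then $\Phi\{\sigma_\bt+(1-e_\bt)\xi\}\le\Phi(\xi)+\tau$. Expanding the left side gives
\[
\Phi(\sigma)-\tau\le\int e(\bu-\bt)\,d\xi(\bu)+2\iint K(\bu'+\bt-\bu)\{1-e(\bu-\bt)\}\,d\xi(\bu)\,d\sigma(\bu')\,.
\]
This holds for $\bt$ in a set of volume at least $(L-c)^k$, where $c$ depends only on $\sigma$. The right side is nonnegative, and its integral over all $\bt\in\real^k$ is $|\xi|(\int e+2\int g\,d\sigma)$. Hence
\[
\Phi(\sigma)-\tau\le\frac{\capa(I_L)}{(L-c)^k}\left(\int e+2\int g\,d\sigma\right).
\]
Let $\tau\to0$ and $L\to\infty$.

b) Let $W=\{h<1/\Gamma\}$ and $\sigma=\mathbb I_W\,\nu/h$. By Lemma A.1a),
\[
\En(\sigma)\le\int\frac{K*\nu}h\,d\sigma\le\int\left(1-\frac{g_0}h\right)d\sigma\le|\sigma|-\Gamma\int g_0\,d\sigma\,.
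\]
Together with a), this yields
\[
|\sigma|+\Gamma\int g_0\,d\sigma\le\Phi(\sigma)\le\Gamma\int e+2\Gamma\int g_0\,d\sigma+2\Gamma\eta|\sigma|\,.
\]
Since $g_0\le h$, we have $\int g_0\,d\sigma\le\nu(W)$. Therefore $(1-2\Gamma\eta)|\sigma|\le\Gamma\{\int e+\nu(W)\}$. Finally, $\int_{W^c}h^{-1}d\nu\le\Gamma\nu(W^c)$. \hfill$\square$

\subsection{Localization}

Fix a small $\eta>0$. The constants implicit in $O(\eta)$ depend only on the kernels and on $i_p$, and $n\to\infty$ with $\eta$ fixed. Distances to sets are taken in the supremum norm.

By \textbf{A1}, there are finitely many closed cubes $C$, called \textsl{cells}, contained in disjoint open cubes $C^+\subset\mathcal S$, with the following properties.
\begin{itemize}
\item On $C^+$, the ratios of $f$ and $p$ to their central values $f_C$ and $p_C$ lie in $[1-\eta,1+\eta]$.
\item $\prob(\bz\in C^+)\le(1+\eta)\prob(\bz\in C)$.
\item The complement $U$ of the union of the cells has $\prob(\bz\in U)\le\eta$.
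\end{itemize}
The cubes $C^+$ may be taken from an arbitrarily fine dyadic partition. Put
\[
n_C=nf_C\vol(C)\,,\qquad M_C=nb^kf_C\,,\qquad q_C=(1-p_C)/p_C\le\bar q=(1-i_p)/i_p\,.
\]
For a set $X$ of cases, let $N_X(\bz)=\sum_{i\in X}K\{(\bz_i-\bz)/b\}$. Write $N_1$ and $N_0$ for these sums over the complete and the incomplete clean cases, and $N=N_0+N_1$. Primes denote the same sums in the contaminated sample, where a complete case has weight $w_j=1+N_0'(\bz_j)/N_1'(\bz_j)$.

Choose $\rho>0$ so small that the upper and lower sums of $K$ on any grid of mesh $\rho$ differ by at most $\eta$, and likewise for $K_0$ when it is present. Partition $\real^k$ into \textsl{small cubes} of side $\rho b$. By \textbf{A3}, Bernstein's inequality with a union bound, and the law of large numbers, the following event has probability tending to one.
\begin{itemize}
\item Each small cube in $C^+$ contains $\{1+O(\eta)\}\rho^kM_C$ cases, of which $\{p_C+O(\eta)\}\rho^kM_C$ are complete.
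\item Each of $C$ and $C^+$ contains $\{1+O(\eta)\}n_C$ cases, of which $\{p_C+O(\eta)\}n_C$ are complete.
\item At most $O(\eta)n$ cases lie within distance $2b$ of $U$.
\end{itemize}
We work on this event, which depends only on the clean sample. For all $\bz$ within distance $b$ of $C$, it gives
\begin{equation}\label{flat}
N_1(\bz)=\{p_C+O(\eta)\}M_C\,,\qquad N_0(\bz)=\{1-p_C+O(\eta)\}M_C\,.
\end{equation}

Exchanging the order of summation gives two further rules. First, let $X$ be any set of cases, $x_C$ of which lie in $C^+$. By (\ref{flat}), the sums over the clean cases in $C$ satisfy
\begin{equation}\label{swap}
\sum_{\delta_j=1}\frac{N_X(\bz_j)}{N_1(\bz_j)}\le\{1+O(\eta)\}x_C\,,\qquad\sum_{\delta_j=0}\frac{N_X(\bz_j)}{N_1(\bz_j)}\le\{q_C+O(\eta)\}x_C\,.
\end{equation}
Second, by the definition of $\Lambda$, the sums over the complete cases of any contaminated sample satisfy
\begin{equation}\label{kiss}
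\sum_j\frac{N_X(\bz_j)}{N_1'(\bz_j)}\le\Lambda\,\#X\,,\qquad\mbox{and hence}\qquad\sum_{\bz_j\in U}\frac{N(\bz_j)}{N_1'(\bz_j)}=O(\eta)n\,.
\end{equation}

A contamination removes a set $R=R_0\cup R_1$ of clean cases and inserts a set $J=J_0\cup J_1$, where the subscript is the value of $\delta$. Let $G$ and $B$ be the total weights of the retained and of the inserted cases, and let $G_C$ be the part of $G$ that comes from $C$. Pair off, as far as possible, members of $R_1$ and $J_1$ with the same value of $\bz$, and let $R_1^\circ$ and $J_1^\circ$ be the unpaired ones. Then
\[
N_1-N_{R_1^\circ}\le N_1'\le N_1+N_{J_1^\circ}\,.
\]
Let $m_C$, $r_C$, $s_C$, $r_C^\circ$ and $s_C^\circ$ count the members of $R$, $R_1$, $J_1$, $R_1^\circ$ and $J_1^\circ$ in $C^+$. With a fixed design, we have
\begin{equation}\label{fixed}
r_C+s_C^\circ\le m_C\,,\qquad r_C^\circ+s_C\le m_C\,,\qquad w_j=N(\bz_j)/N_1'(\bz_j)\,.
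\end{equation}
Finally, put $V_C=M_C\sum_{j\in J_1,\,\bz_j\in C}1/N_1'(\bz_j)$, and let $\err_C$ stand for any term $O(\eta)(n_C+s_C)$.

\head{Lemma A.3.} \textsl{For large $n$, the following bounds hold simultaneously for all contaminations.
\begin{itemize}
\item[a)] $G_C\ge n_C-m_C-q_C(r_C+s_C^\circ)-\err_C$.
\item[b)] $M_C\sum1/N_1'(\bz_j)\le\Gamma n_C+\err_C$, where the sum is over all complete cases of the contaminated sample in $C$.
\item[c)] $V_C\le\Gamma(r_C+s_C)/p_C+\err_C$.
\item[d)] If the design is fixed and i) or ii) of Theorem 3.2 holds, then $V_C\le\Gamma m_C/p_C+\err_C$.
\end{itemize}}

\pf{Proof.} a) At a retained complete case in $C$,
\[
w_j\ge1+\frac{N_0-N_{R_0}}{N_1+N_{J_1^\circ}}\ge1+\frac{N_0}{N_1}-\frac{N_{R_0}}{N_1}-\frac{N_0}{N_1}\,\frac{N_{J_1^\circ}}{N_1}\,.
\]
Sum over these cases and use (\ref{flat}) and (\ref{swap}). The result is
\[
G_C\ge(1+q_C)(p_Cn_C-r_C)-(m_C-r_C)-q_Cs_C^\circ-\err_C\,,
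\]
which is the assertion.

b) The sum is at most $\capa(C/b)=\{\Gamma+o(1)\}\vol(C)/b^k$.

c) Divide all covariates by $b$, and give each case mass $1/(p_CM_C)$. Let $\nu$ be the measure of the inserted complete cases in $C$. Let $h$ and $g_0$ be the convolutions of $K$ with the measures of all complete cases and of the retained complete cases. Then $h\ge K*\nu+g_0$ and $\int h^{-1}d\nu=V_C/M_C$.

On each rescaled small cube $D\subset C^+/b$, let $e$ equal the proportion $e_D$ of its complete clean cases that were removed. Set $e=0$ elsewhere. Then $\int e\le\{1+O(\eta)\}r_C/(p_CM_C)$. For $\bu\in C/b$,
\[
g(\bu)\le\eta+\sum_D(1-e_D)\rho^k\inf_{\bu'\in D}K(\bu-\bu')\le\eta+\{1+O(\eta)\}g_0(\bu)\le g_0(\bu)+O(\eta)\,,
\]
where the last step uses (\ref{flat}). Now apply Lemma A.2b).

d) Under i), use the same rescaling, but let $e_D$ count only the members of $R_1^\circ$. The positions of all other complete clean cases are still occupied by complete cases. So the previous display gives $g\le h+c\eta$ on $C/b$, for some constant $c$.

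Let $X\subset C/b$ have mutual distances greater than one, and let $W$ be the union of the unit balls centred at its points. Apply Lemma A.2a) with $\mathbb I_W$ in place of $e$, to the measure with mass $v$ at each point of $X$. This gives the first inequality in
\[
v\,\#X\le\Gamma\vol(W)\le\Gamma\int e+\Gamma v\sum_{\bu\in X}g(\bu)\,.
\]
Hence $v\sum_{\bu\in X}\{1-c\Gamma\eta-\Gamma h(\bu)\}\le\Gamma\int e$. Now apply (\ref{CW}) to all complete cases of the contaminated sample, let $X$ consist of the kept members of $J_1$ in $C$, and take expectations. Since $v/d_j=1/N_1'(\bz_j)$ and $h(\bz_j/b)=N_1'(\bz_j)/(p_CM_C)$, we obtain
\[
(1-c\Gamma\eta)V_C\le\{1+O(\eta)\}\,\Gamma(r_C^\circ+s_C)/p_C\,.
\]
The assertion follows from (\ref{fixed}).

Under ii), we compare with the positive definite minorant, in the spirit of the linear programming bounds of Cohn and Elkies (2003). First compute all weights with $K_0$, for which $\Gamma(K_0)=1$. By b), (\ref{flat}) and (\ref{fixed}), $V_C+G_C\le n_C+\err_C$. By a) and (\ref{fixed}), $G_C\ge n_C-m_C/p_C-\err_C$. So $V_C\le m_C/p_C+\err_C$ for $K_0$. Passing to $K\ge K_0/\Gamma$ multiplies $V_C$ by at most $\Gamma$. \hfill$\square$

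\head{Lemma A.4.} \textsl{Let $t\ge1$, $\alpha<\beta(t)$ and $m\le\{\alpha+O(\eta)\}n$. If $0\le x_C\le\{p_C+O(\eta)\}n_C$ and $\sum_Cx_C\le m$, then
\[
(1+t)m+(1+\Gamma)\sum_Cq_Cx_C\le n-\{\beta(t)-\alpha\}n+O(\eta)(1+t)n\,.
\]
The same holds with $\Gamma$ replaced by $1$, both here and in (\ref{beta}).}

\pf{Proof.} With $a$ as in (\ref{beta}), let $\lambda=(1-p_a)/p_a$. Then
\[
\sum_Cq_Cx_C\le\lambda m+\sum_C(q_C-\lambda)_+x_C\le\lambda m+n\,\esp\{1-p(\bz)-\lambda p(\bz)\}_++O(\eta)n\,.
\]
The expectation equals $\int_0^a(1-p_u)\,du-\lambda\beta(t)$. Also, (\ref{beta}) says that $(1+t)\beta(t)+(1+\Gamma)\int_0^a(1-p_u)\,du=1$. So the left side in the lemma is at most $n+\{1+t+(1+\Gamma)\lambda\}\{m-\beta(t)n\}+O(\eta)n$. \hfill$\square$

\subsection{Proofs of the main results}

Only levels below $1/2$ need to be considered. Hence $m\le n$, and $G+B\le2\Lambda n$ by (\ref{kiss}).

\pf{Proof of the lower bounds in Theorems 3.1 and 3.2.} Fix a level $\alpha$ below the claimed bound. Choose $y_0$ with $\prob(|y|>y_0)<\eta$. Regard every retained complete case with $|y_i|>y_0$ as removed and reinserted. With probability tending to one, this enlarges $R$ and $J$ by at most $\eta n$ cases. Now $\widehat Q_{\rm ipw}([-y_0,y_0])\ge G/(G+B)$. By \textbf{A4}, it is enough to show that $G-B\ge cn$ for some $c>0$ when $\eta$ is small.

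Summing Lemma A.3a) over the cells gives
\begin{equation}\label{good}
n-G\le\#R+\sum_Cq_C(r_C+s_C)+O(\eta)n\,.
\end{equation}
Since $N_0'\le N_0+N_{J_0}$, (\ref{kiss}) gives
\begin{equation}\label{bad}
B\le\#J_1+\Lambda\,\#J_0+H+O(\eta)n\,,\qquad H=\sum_C\ \sum_{j\in J_1,\,\bz_j\in C}\frac{N_0(\bz_j)}{N_1'(\bz_j)}\,.
\end{equation}

\textsl{Addition.} Here $\#R\le\eta n$ and $N_1'\ge N_1$, so $H\le\bar q\,\#J_1+O(\eta)n$. Adding (\ref{good}) and (\ref{bad}), we get
\[
n+B-G\le\max\{\Lambda,1+2\bar q\}\,m+O(\eta)n\,.
\]
Since $1+2\bar q=2/i_p-1$ and $m\le n\alpha/(1-\alpha)$, the claim follows.

\textsl{Replacement.} By (\ref{flat}) and Lemma A.3c), $H\le\Gamma\sum_Cq_C(r_C+s_C)+O(\eta)n$. Adding (\ref{good}) and (\ref{bad}), and using $1+(1+\Gamma)\bar q\le\Lambda_*$, we get
\[
n+B-G\le(1+\Lambda_*)m+(1+\Gamma)\sum_Cq_Cr_C+O(\eta)n\,.
\]
Apply Lemma A.4 with $t=\Lambda_*$ and $x_C=r_C$.

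\textsl{Fixed design.} By (\ref{flat}), (\ref{kiss}) and (\ref{fixed}), $B\le\sum_CV_C+O(\eta)n$. Let $x_C=\min\{m_C,p_Cn_C\}$. Lemma A.3a), (\ref{fixed}) and $G_C\ge0$ give $n_C-G_C\le x_C/p_C+\err_C$. Under i) or ii), parts b) and d) of that lemma give $V_C\le\Gamma x_C/p_C+\err_C$. As $1/p_C=1+q_C$,
\[
n+B-G\le(1+\Gamma)m+(1+\Gamma)\sum_Cq_Cx_C+O(\eta)n\,,
\]
and Lemma A.4 applies with $t=\Gamma$. For a general kernel, use part c) and $r_C+s_C\le2m_C$ in place of d). The same argument, with $2m_C$ and $2m$ in place of $m_C$ and $m$, gives the bound $\beta(\Gamma)/2$. \hfill$\square$

\pf{Proof of the upper bounds in Theorems 3.1 and 3.2.} Fix a level $\alpha$ slightly above the claimed bound. All inserted complete cases get the same response $y^\star$, which does not affect the weights. If $B-G\ge cn$, then \textbf{A4} keeps $\tipw-y^\star$ bounded, and $y^\star\to\infty$ produces breakdown. We use two constructions.

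\textsl{A cluster.} Suppose that $m$ cases are to be inserted, with $m$ of order $n$. Let $\bz_0$ be the centre of a cell. Choose a family $\bu_j$ in $[-1,1]^k$ whose second sum in (\ref{constants}) exceeds $\Lambda-\eta$. By \textbf{A2}, there are $c_0>0$ and finitely many points $\bu_l'\in[-1,1]^k$ such that $\max_lK(\bu-\bu_l')\ge c_0$ for all $\bu\in[-1,1]^k$. Take integers with $nb^k\ll t_n'\ll t_n\ll n$. Insert $t_n$ complete cases at each $\bz_0+b\bu_j$ and $t_n'$ at each $\bz_0+b\bu_l'$. Insert the remaining $m-o(n)$ cases at $\bz_0$, as incomplete.

At $\bz_0+b\bu_j$ we have $N_1'=\{1+o(1)\}t_n\sum_lK(\bu_j-\bu_l)$ and $N_0'\ge\{m-o(n)\}K(\bu_j)$. So the cluster has weight at least $\Lambda m-O(\eta)n$. Its incomplete cases affect only $O(nb^k)$ clean complete cases, each of which has $N_1'\ge c_0t_n'$. Hence the cluster increases $G$ by at most $O(nb^k\,n/t_n')=o(n)$.

\textsl{A packed cell.} Choose $L$ with $\{L/(L+3)\}^k\ge1-\eta$, and a family in $I_L$ whose first sum in (\ref{constants}) exceeds $(\Gamma-\eta)L^k$. By upper semicontinuity, we may take $\rho<1/2$ so small that this remains true when each point moves by at most $\rho$ in each coordinate. Place copies of the family, scaled by $b$, on a grid of period $(L+3)b$ in $C$, at distance more than $2b$ from its boundary. Move the points to the positions of distinct complete clean cases in their own small cubes. This is possible because $M_C\to\infty$.

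Now remove all complete cases of $C$, and insert complete cases at the $O(b^{-k})$ chosen positions. Their denominators involve only their own copy, so $V_C\ge\{\Gamma-O(\eta)\}n_C$.

\textsl{Addition.} Use one cluster with $m=\lfloor n\alpha/(1-\alpha)\rfloor$. The clean weights sum to at most $\{1+O(\eta)\}n$, by (\ref{flat}) and (\ref{kiss}). Thus $B-G\ge\Lambda m-n-O(\eta)n$, which suffices for $\alpha>1/(1+\Lambda)$.

\textsl{Replacement and fixed design.} Let $t=\Lambda$ in the first scheme and $t=\Gamma$ in the second. With $a$ as in (\ref{beta}), choose $a'\in(a,1)$ such that $\int_0^{a'}p_u\,du<\alpha$. Since $\bz$ has a density, some Borel set $A_0$ has $\prob(\bz\in A_0)=a'$ and $\esp\,p(\bz)\mathbb I_{A_0}(\bz)=\int_0^{a'}p_u\,du$. For fine enough cells, a union $A$ of cells differs from $A_0$ by a set of probability $O(\eta)$. Pack every cell of $A$. This removes $n\int_0^{a'}p_u\,du+O(\eta)n\le\alpha n$ cases.

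With a fixed design, reinsert the other removed cases at their own positions, as incomplete. A packed cell then has weight at least $\{\Gamma-O(\eta)\}n_C$. Under replacement, use those cases instead for a cluster in a cell outside $A$. A packed cell then has weight at least $\{\Gamma(1-p_C)-O(\eta)\}n_C$. In both schemes,
\[
B\ge n\int_0^{a'}\{t\,p_u+\Gamma(1-p_u)\}\,du-O(\eta)n\,.
\]
A cell outside $A$ contributes at most $\{1+O(\eta)\}n_C$ to $G$, and $U$ contributes $O(\eta)n$ by (\ref{kiss}). So $G\le\{1-a'+O(\eta)\}n$. By (\ref{beta}), $B-G\ge\{a'-a-O(\eta)\}n$. \hfill$\square$

\pf{Proof of Corollary 3.1.} Combine Theorem 3.2 with Proposition 3.1. In b), condition ii) holds with the product triangular kernel as $K_0$. In c), it holds with $K_0=K$ if $K$ is positive definite. Otherwise $\Gamma>1$, and so $\beta(\Gamma)<\int_0^{1/2}p_u\,du$. \hfill$\square$

\pf{Proof of Proposition 3.2.} For small $\tau>0$, continuity gives a point $\bu$ with $K(0)+qK(\bu)=\tau$. Choose $\bz_0$ far from the sample. Insert at $\bz_0$ one incomplete case and one complete case with response $y^\star$, and insert $q$ complete cases at $\bz_0+b\bu$. The original weights do not change. The last $q$ cases have weight $\{qK(0)+2K(\bu)\}/\{qK(0)+K(\bu)\}\in(0,1)$. The complete case at $\bz_0$ has weight $1+K(0)/\tau$. Take $\tau$ small, let $y^\star\to\infty$ and use \textbf{A4}. \hfill$\square$

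\pf{Proof of Proposition 4.1.} a) We first bound the clean measure $n\widehat Q_{\rm aipw}$. It gives the complete case $j$ the mass $w_j+\varpi_j$, where
\[
\varpi_j=\sum_i(1-w_i)\,K\{(\bz_i-\bz_j)/b\}/N_1(\bz_i)\,.
\]
If $\bz_j$ lies in a cell, (\ref{flat}) gives $\varpi_j=O(\eta)$. The sum of $|\varpi_j|$ over $U$ is at most the sum of $1+w_i$ over the cases within distance $b$ of $U$, which is $O(\eta)n$ by the first inequality in (\ref{kiss}). Vanishing denominators occur only in $U$. Hence this measure has total variation at most $\{1+O(\eta)\}n$.

Two points of the unit ball at distance greater than one subtend an angle greater than $\pi/3$ at the origin. By radial projection, there are therefore unit vectors $\bu_1,\dots,\bu_{\kappa_k}$ with mutual distances greater than one. Take $\bz_0$ far from the sample, $\tau>0$ small and $y^\star>\max_i|y_i|$. Insert $m'=m-2\kappa_k$ incomplete cases at $\bz_0$. For each $j$, insert a complete case with response $y^\star$ at $\bz_0+b\bu_j$, and one with response $-y^\star$ at $\bz_0+(1+\tau)b\bu_j$.

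The inner case has inverse propensity $1+m'/2$, and the outer one has inverse propensity $1$. The correction $-m'/2$ of the inner case is shared equally by the two. So each outer case has mass $1-m'/4$. The estimated distribution function vanishes below $-y^\star$. On $[-y^\star,y^\star)$ it is at most
\[
\frac{\{1+O(\eta)\}n-\kappa_km/4}{n+m}\,.
\]
For small $\eta$, this is below $1/2$ at any fixed level above $2/(4+\kappa_k)$. The median then equals $y^\star$.

b) Treat the responses outside $[-y_0,y_0]$ as in the proof of the lower bounds. Each case contributes a probability measure to the estimator. A retained incomplete case in a cell gives the inserted responses a share of at most $\min\{1,(N_{J_1}+N_{R_1^\circ})/N_1\}$. Indeed, when this ratio is below one, we have $N_1'\ge N_1-N_{R_1^\circ}>N_{J_1}$, and so
\[
\frac{N_{J_1}}{N_1'}\le\frac{N_{J_1}}{N_1-N_{R_1^\circ}}\le\frac{N_{J_1}+N_{R_1^\circ}}{N_1}\,.
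\]
By (\ref{swap}), the total unnormalized mass outside $[-y_0,y_0]$ is at most
\[
\#J+\sum_Cq_C(s_C+r_C^\circ)+O(\eta)n\,.
\]
Under addition, $r_C^\circ=0$ and this is at most $m/i_p+O(\eta)n$, to be compared with $(n+m)/2$. Under replacement, it is at most $(2/i_p-1)m+O(\eta)n$, to be compared with $n/2$. With a fixed design, (\ref{fixed}) shows that the cases in $C$ contribute at most $\min\{m_C/p_C,n_C\}+\err_C$. Lemma A.4, with $t=1$ and $\Gamma$ replaced by $1$, bounds the sum away from $n/2$ at levels below $\int_0^{1/2}p_u\,du$. In each scheme, \textbf{A4} completes the proof. \hfill$\square$

\end{document}
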